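# Optimal batch sizes for noisy quadratics without the Hamilton–Jacobi–Bellman equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Larger batches make stochastic gradient descent (SGD) less noisy and more expensive. Zhao, Lucchi, Proske, Orvieto and Kersting determined the best trade-off for the continuous-time model of SGD on a possibly indefinite quadratic, with constant noise covariance, a fixed horizon and a linear cost for samples. Their derivation solves a Hamilton–Jacobi–Bellman equation.

We prove their theorem from the Itô isometry and one algebraic identity. The same argument covers convex, concave and saddle objectives, as well as both bounds on the batch size. Our statement makes explicit that the schedule is clipped to these bounds and that noise variances are measured along the eigenvectors of the Hessian. Within this model, the proof also shows that observing the trajectory cannot improve on the deterministic schedule.

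## 1 Introduction

Every run of SGD has to decide how many samples to spend on each update. This can be done one step at a time, as in Balles et al. [2], or by planning the whole run. Li, Tai and E [7] took the second view for step sizes, using optimal control of a diffusion model. An, Lu and Ying [1] applied it to the batch size of asynchronous SGD.

Zhao et al. [13, Theorem 4.2] found the optimal batch size for quadratics of any dimension and signature. On a saddle, their schedule keeps the batch minimal up to a transition time and then follows a square-root law. They pass from the diffusion to $d$ moment equations and solve the associated Hamilton–Jacobi–Bellman (HJB) equation, a nonlinear partial differential equation in $d+1$ variables. This is the only earlier proof we know that includes saddles. (We describe it from the main text of [13], as its appendix was not available to us.) Perko [9] treats more general objectives in one dimension by Pontryagin's maximum principle.

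The work closest to our method concerns convex objectives. Explicit formulas for the expected loss of a noisy quadratic are standard [12]. Wang et al. [11], Li, Bu and Xu [6], and Chen, Zhou and Zhou [3] estimate the final loss by a weighted integral or sum of inverse batch sizes, and obtain square-root schedules under a sample budget. In [3], bounds on the batch size are handled through the Karush–Kuhn–Tucker (KKT) conditions. Shen and Li [10] compare feedback with plans made in advance, in a minimax sense. The square-root rule itself goes back to Neyman's sample allocation [8] and Harris's lot-size formula [4]. We claim neither this rule nor the idea of weighting inverse batch sizes.

In those works the weights are nonnegative. On a saddle they can be negative, and then the cost is no longer convex in the batch size. Our observation is that this causes no difficulty for the problem of [13]. Up to a constant, its cost is exactly the expectation of $\int(am_t+b_t/m_t)\,dt$, with $a\ge0$ and $b_t$ deterministic. A single identity minimizes the integrand over the feasible interval for either sign of $b_t$.

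An HJB proof has to carry out this same scalar minimization inside the Hamiltonian. In our proof it is the only optimization step. We need no moment equations, value function, verification theorem, adjoint equation or KKT conditions. The complete proof is in A.1 and A.2.

## 2 Continuous-time model for SGD

Let $f(\theta)=\frac12\theta^TA\theta$, where $A\in\mathbb R^{d\times d}$ is symmetric, with orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i$ of arbitrary sign. Let $\Sigma$ be a constant positive semidefinite matrix, the covariance of a single-sample gradient, and put
$$\sigma_i:=v_i^T\Sigma v_i\ge0 .$$
As in [7, 13], we model SGD with step size $\alpha\eta$ and batch size $m_t$ by
$$d\theta_t=-\alpha A\theta_t\,dt+\alpha\sqrt{\eta/m_t}\;\Sigma^{1/2}dB_t .\tag{1}$$
Here $\alpha,\eta>0$, the point $\theta_0\in\mathbb R^d$ is fixed, and $B$ is a standard $d$-dimensional Brownian motion on a filtered probability space.

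Apart from the product rule, the only stochastic calculus we use is the Itô isometry [5, Section 3.2]. For a bounded, progressively measurable, $\mathbb R^d$-valued process $H$,
$$\mathbb E\int_0^TH_t^T\,dB_t=0,\qquad \mathbb E\Big(\int_0^TH_t^T\,dB_t\Big)^2=\mathbb E\int_0^T|H_t|^2\,dt .\tag{2}$$

## 3 Optimal control

Fix a horizon $T>0$, a weight $\gamma\in[0,1]$ and bounds $0<m_{\min}<m_{\max}<\infty$. A *schedule* is a progressively measurable process $(m_t)_{0\le t\le T}$ with values in $[m_{\min},m_{\max}]$. It may be deterministic, or it may depend on the trajectory so far. The problem is to minimize
$$J(m):=\mathbb E\Big[(1-\gamma)\int_0^Tm_t\,dt+\gamma f(\theta_T)\Big].\tag{3}$$

Zhao et al. pose this problem for deterministic schedules, in terms of their moment equations and with an arbitrary starting time and state. We check in A.3 that our proof covers that formulation too.

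## 4 Method

The solution depends on one scalar function,
$$w(t):=\frac{\alpha^2\eta}{2}\sum_{i=1}^d\sigma_i\lambda_i\,e^{-2\alpha\lambda_i(T-t)},\qquad t\in\mathbb R.\tag{4}$$
It measures how much the noise injected at time $t$ changes the final loss.

**Theorem 4.1** *In the model (1), every schedule satisfies (see A.1 for the proof)*
$$\mathbb E f(\theta_T)=f(e^{-\alpha AT}\theta_0)+\mathbb E\int_0^T\frac{w(t)}{m_t}\,dt .\tag{5}$$

Noise is therefore harmful when $w(t)>0$ and helpful when $w(t)<0$. Choices made at different times do not interact, so each can be optimized separately. This leads to the deterministic schedule
$$m_t^*:=\begin{cases}m_{\min}&\text{if }\gamma w(t)\le(1-\gamma)m_{\min}^2,\\[2pt] m_{\max}&\text{if }\gamma w(t)>(1-\gamma)m_{\max}^2,\\[2pt] \sqrt{\gamma w(t)/(1-\gamma)}&\text{otherwise.}\end{cases}\tag{6}$$
The last case never occurs for $\gamma=1$.

To compare with [13], let $\operatorname{clip}(x):=\min\{m_{\max},\max\{m_{\min},x\}\}$. For $\gamma<1$ and $w(t)\ge0$, write
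$$\widehat m_t:=\operatorname{clip}\left(\alpha\sqrt{\frac\eta2\,\frac{\gamma}{1-\gamma}\sum_{i=1}^d\sigma_i\lambda_ie^{-2\alpha\lambda_i(T-t)}}\right).\tag{7}$$
For $\gamma=1$ we take the limit as $\gamma\uparrow1$, which is $m_{\max}$ if $w(t)>0$ and $m_{\min}$ if $w(t)=0$.

**Theorem 4.2** *In the setting of Sections 2 and 3, the schedule $m^*$ is nondecreasing and minimizes $J$ (see A.2 for the proof). More precisely, every schedule $m$ satisfies*
$$J(m)-J(m^*)\ \ge\ (1-\gamma)\,\mathbb E\int_0^T\frac{(m_t-m_t^*)^2}{m_t}\,dt,\tag{8}$$
*so for $\gamma<1$ the minimizer is unique up to null sets. It has the following form.*

*(i) If all $\sigma_i\lambda_i\ge0$, in particular if $f$ is convex, then $m_t^*=\widehat m_t$.*

*(ii) If all $\sigma_i\lambda_i\le0$, in particular if $f$ is concave, then $m_t^*=m_{\min}$.*

*(iii) If the $\sigma_i\lambda_i$ take both signs, there is exactly one $t^*\in\mathbb R$ with*
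$$\Big|\sum_{\lambda_i\le0}\sigma_i\lambda_ie^{-2\alpha\lambda_i(T-t^*)}\Big|=\Big|\sum_{\lambda_i>0}\sigma_i\lambda_ie^{-2\alpha\lambda_i(T-t^*)}\Big|,\tag{9}$$
*and for $t\in[0,T]$,*
$$m_t^*=\begin{cases}m_{\min}&\text{if }t\le t^*,\\ \widehat m_t&\text{if }t>t^*.\end{cases}\tag{10}$$
*If moreover $d=2$ and $\lambda_1<0<\lambda_2$, then*
$$t^*=T-\frac1{2\alpha(\lambda_2-\lambda_1)}\ln\frac{\sigma_2\lambda_2}{-\sigma_1\lambda_1}.\tag{11}$$

Parts (i)–(iii) are Eqs. (12)–(15) of [13]. They exhaust all cases and allow repeated eigenvalues and vanishing variances. If $t^*\notin[0,T]$, only one branch of (10) occurs.

Our statement differs from the printed one in three conventions, which are needed for its formulas to hold.

- **Normalization.** Section 4 of [13] writes $f=\theta^TA\theta$. Its drift, moment equations and experiments correspond to $\frac12\theta^TA\theta$, which we use.
- **Clipping.** The printed square root is not clipped, although the problem restricts the batch size to $[m_{\min},m_{\max}]$. For $\gamma<1$ that root tends to $0$ as $t\downarrow t^*$. The two formulas agree whenever the printed value is feasible.
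- **Variances.** In [13], $\Sigma$ is diagonal with entries $\sigma_i$. This agrees with our definition when $\Sigma$ is written in the eigenbasis of $A$. Section 5 shows that its entries in another basis can give the wrong schedule.

## 5 Examples

Take $T=2$, $\alpha=\frac12$, $\Sigma=\operatorname{diag}(1,12)$ and $[m_{\min},m_{\max}]=[1,2]$. Choose $\eta$ and $\gamma$ with $\eta\gamma=8(1-\gamma)$.

For $A=\operatorname{diag}(-1,1)$ we get
$$\frac{\gamma w(t)}{1-\gamma}=12e^{-(T-t)}-e^{T-t}.$$
This equals $0$, $1$ and $4$ when $e^{T-t}$ equals $\sqrt{12}$, $3$ and $2$, respectively. Noise thus becomes harmful at $t^*=T-\ln\sqrt{12}$. The batch starts to grow only at the later time $T-\ln3$, when reducing the noise becomes worth its price. It reaches $m_{\max}$ at $T-\ln2$.

Now rotate the saddle to $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, keeping the spectrum and $\Sigma$ fixed. The eigenvectors are $(1,\mp1)^T/\sqrt2$, so $\sigma_1=\sigma_2=13/2$. By (11), $t^*=T$, and the minimal batch is optimal for the whole run.

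## 6 Discussion

The proof is short because the effect of noise on the expected final loss is given by $w(t)$, whatever the current state. This is also why feedback does not help.

The same reasoning handles a finite set of allowed batch sizes, such as integers or powers of two in a given range, a practical point raised in [13]. At time $t$, a size $m'>m$ gives a smaller value of the integrand in (14) below exactly when $\gamma w(t)>(1-\gamma)mm'$. An optimal schedule therefore moves from each allowed size to the next when this threshold is crossed.

The limitations are those of the model. We use a quadratic objective, a constant covariance and a fixed horizon, and computing $w$ requires the $\lambda_i$ and $\sigma_i$. Like the original theorem, ours concerns the diffusion (1). See [9] for the separate question of transferring optimality to discrete SGD.

## A Appendix

### A.1 Proof of Theorem 4.1

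Applying the product rule to $e^{\alpha\lambda_it}v_i^T\theta_t$ and using (1) gives
$$v_i^T\theta_T=e^{-\alpha\lambda_iT}v_i^T\theta_0+\alpha\sqrt\eta\int_0^T\frac{e^{-\alpha\lambda_i(T-t)}}{\sqrt{m_t}}\,(\Sigma^{1/2}v_i)^TdB_t .\tag{12}$$
The integrand is bounded because $m_t\ge m_{\min}$. Since $|\Sigma^{1/2}v_i|^2=\sigma_i$, Eq. (2) yields
$$\mathbb E(v_i^T\theta_T)^2=e^{-2\alpha\lambda_iT}(v_i^T\theta_0)^2+\alpha^2\eta\,\sigma_i\,\mathbb E\int_0^T\frac{e^{-2\alpha\lambda_i(T-t)}}{m_t}\,dt .\tag{13}$$
Multiply by $\lambda_i/2$ and sum over $i$. As $f(\theta)=\frac12\sum_i\lambda_i(v_i^T\theta)^2$, this is (5). ∎

### A.2 Proof of Theorem 4.2

*Optimality.* Put $a=1-\gamma$ and $b_t=\gamma w(t)$. By (5),
$$J(m)=\gamma f(e^{-\alpha AT}\theta_0)+\mathbb E\int_0^T\Big(am_t+\frac{b_t}{m_t}\Big)dt .\tag{14}$$
For all real $b$ and all $m,u>0$,
$$\Big(am+\frac bm\Big)-\Big(au+\frac bu\Big)=\frac{a(m-u)^2}{m}+\frac{(m-u)(au^2-b)}{mu},\tag{15}$$
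since both sides equal $(m-u)(amu-b)/(mu)$.

Take $m=m_t$, $u=m_t^*$ and $b=b_t$. In the first case of (6), the factors $m-u$ and $au^2-b$ are both $\ge0$. In the second case they are both $\le0$. In the third, $au^2-b=0$. So the last term of (15) is always nonnegative. Integrating over $t$ and taking expectations gives (8).

*Form of the schedule.* By (6), $m_t^*$ is a nondecreasing function of $w(t)$. It equals $m_{\min}$ where $w(t)\le0$ and $\widehat m_t$ where $w(t)\ge0$. This gives (i) and (ii). Moreover,
$$w'(t)=\alpha^3\eta\sum_{i=1}^d\sigma_i\lambda_i^2\,e^{-2\alpha\lambda_i(T-t)}\ \ge\ 0,$$
so $m^*$ is nondecreasing in $t$.

In case (iii) we have $w'>0$. As $t\to-\infty$, the negative terms of (4) tend to $-\infty$ and the positive ones to $0$. As $t\to+\infty$, the negative terms tend to $0$ and the positive ones to $+\infty$. Hence $w$ has exactly one zero $t^*$, and is negative before it and positive after it. The equation $w(t^*)=0$ is (9), and (10) follows. For $d=2$ this equation reads
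$$e^{2\alpha(\lambda_2-\lambda_1)(T-t^*)}=\frac{\sigma_2\lambda_2}{-\sigma_1\lambda_1},$$
which is (11). ∎

### A.3 The formulation by moment equations

This subsection only matches our result to the formulation in [13] and is not used above. There, one starts at a time $s\in[0,T]$ from arbitrary values $g_i(s)$. One then minimizes $(1-\gamma)\int_s^Tm_t\,dt+\gamma\sum_ig_i(T)$ over deterministic schedules, subject to
$$g_i'(t)=-2\alpha\lambda_ig_i(t)+\frac{\alpha^2\eta\,\sigma_i\lambda_i}{2m_t}.$$
These equations give, for almost every $t$,
$$\frac d{dt}\sum_{i=1}^de^{-2\alpha\lambda_i(T-t)}g_i(t)=\frac{w(t)}{m_t}.$$
The cost is therefore
$$\gamma\sum_{i=1}^de^{-2\alpha\lambda_i(T-s)}g_i(s)+\int_s^T\Big(am_t+\frac{b_t}{m_t}\Big)dt .$$
By (15), the restriction of $m^*$ to $[s,T]$ is optimal for every starting time and state.
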